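# The Price of Joint Privacy in Multi-Unit Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A bidder who wins or loses an auction learns something about her rivals' bids. Joint differential privacy limits this leak, and it has been used to keep bidders in repeated auctions from reacting to one another. We determine how much revenue this constraint costs a seller who has $J$ identical items and can never oversell. Under pure $\epsilon$-joint privacy with $\epsilon\le1$, the best possible guarantee is a $\Theta(\epsilon\ln^2(e\min\{J,1/\epsilon\}))$ fraction of Myerson's revenue. A large supply does not remove the loss: as $J\to\infty$, the fraction converges to an explicit constant $\rho_\epsilon<1$, and $\rho_\epsilon\sim\frac12\epsilon\ln^2(1/\epsilon)$ for small $\epsilon$. Allowing a small $\delta>0$ adds a term of order $\epsilon J/\ln(1/\delta)$. Our auctions are universally truthful, and the matching impossibility results hold for all individually rational mechanisms.

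## 1 Introduction

Scarcity reveals demand. A customer who is refused a ticket learns that others wanted one, even if the seller publishes nothing. When buyers meet repeatedly, such inferences matter, because each buyer can make her future bids depend on what she has learned about the others.

Abernethy, Cummings, Kumar, Morgenstern and Taggart [1] face this problem when learning an optimal auction from returning bidders. Their second algorithm makes each round's outcome *jointly differentially private*: the allocations and payments of all other bidders, taken together, say little about any one bid. It selects the $J$ winners among $n$ bidders with the exponential mechanism [15], and its revenue bound includes an additive loss of $(J\ln n)/\epsilon$ that does not shrink as the seller learns. This raises a question that involves no learning at all. *If the seller already knows the prior, how much of the optimal revenue can a jointly private auction earn?*

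Our first result answers this up to constant factors for every supply (Theorem 7). For $\epsilon\le1$ and $\delta\le\epsilon^2/4$, the best fraction that can be guaranteed is

$$\Theta\left(\min\left\{1,\ \epsilon\ln^2\big(e\min\{J,1/\epsilon\}\big)+\frac{\epsilon J}{\ln(1/\delta)}\right\}\right).$$

Our second result gives the exact limit for $\delta=0$ as the supply grows (Theorem 9). One might expect this limit to be $1$, since privacy often costs an additive amount that large markets absorb. In fact it is below $1$ for every $\epsilon$. The reason is an exact law for rationing (Theorem 8). For example, to serve half of a large crowd privately, a seller must stock $\exp((\pi+o(1))/\sqrt{8\epsilon})$ items *per customer*.

Both results rest on two tools. The first is a dynamic program that turns a perfectly private lottery, which may oversell, into an $\epsilon$-private lottery that never does. The second is an impossibility argument that follows factorial moments of the number of winners, with the order of the moment growing with the crowd. The two tools lead to the same differential equation.

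**Related Work** Differential privacy is due to Dwork et al. [8] and joint privacy to Kearns et al. [13]. Liu et al. [14] used these notions against non-myopic bidders before [1]. For welfare, Hsu et al. [11] obtain additive error $\alpha n$ under pure joint privacy with supply $\mathrm{polylog}(n)/(\alpha^3\epsilon)$. Huang and Zhu [12] show that supply $\tilde O(\sqrt m/(\alpha\epsilon))$ suffices for packing with $m$ resources under approximate joint privacy, and is necessary up to logarithmic factors. They also give a truthful, purely private algorithm that needs more supply.

These algorithms post private prices on a "billboard" and respect the supply with high probability. Cancelling the sale after an overflow makes them always feasible, but introduces a positive $\delta$. They address the supply needed for near-optimality, and leave open both the best ratio at smaller supply and the always-feasible case with $\delta=0$.

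Several works identify obstacles in that case. Dinitz et al. [7, Proposition 7] show that sure feasibility forces a very large capacity in a billboard model for edge-private matching. Muñoz Medina et al. [16] study sure feasibility under ordinary differential privacy, and Yang et al. [19] study the leak through resource constraints in online allocation. Closest to our rationing problem are the private resource allocators of Angel et al. [3] and Chen et al. [6], which hide demand with dummy requests. We know of no earlier tight bound for pure privacy with a hard supply constraint.

Our reduction from auctions to rationing is the familiar combination of posted prices and contention resolution [2, 4, 5, 18]. Pricing against resampled rivals in order to keep payments private is an idea used in [1].

## 2 Model and Preliminaries

**The model** A seller has $J\ge1$ identical items and faces $n$ unit-demand bidders with quasi-linear utilities. Their values are drawn from a known product distribution $\mathbf D=D_1\times\dots\times D_n$ on $[0,1]^n$. A mechanism maps bids $\mathbf b$ to a random allocation $\mathbf x\in\{0,1\}^n$ and payments $\mathbf p$. Bidder $i$ sees only $(x_i,p_i)$. We require $\sum_i x_i\le J$ with probability one on every bid profile.

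**Mechanism Design Basics** A mechanism is *admissible* if truthful bidding is a Bayes–Nash equilibrium in which every type has nonnegative expected utility. It is *universally truthful* if truthful bidding is a dominant strategy for every realization of the mechanism's coins. Let $\mathrm{Rev}(\mathcal M;\mathbf D)$ denote expected revenue under truthful bidding.

**Theorem 1** (Myerson [17]; see also [10])**.** *The largest revenue $\mathrm{OPT}(\mathbf D)$ of an admissible mechanism is attained by a deterministic, dominant-strategy truthful auction $\mathcal M^*_{\mathbf D}$ in which losers pay nothing and each winner pays between zero and her bid.*

**Differential Privacy Background** Two distributions $P,Q$ are $(\epsilon,\delta)$*-close* if $P(E)\le e^\epsilon Q(E)+\delta$ and $Q(E)\le e^\epsilon P(E)+\delta$ for all events $E$. We omit $\delta$ when it is zero.

**Definition 2** (Joint Differential Privacy [13])**.** *A mechanism is $(\epsilon,\delta)$-jointly private if, for any two bid profiles that differ only in the bid of some bidder $i$, the two distributions of $(x_j,p_j)_{j\ne i}$ are $(\epsilon,\delta)$-close.*

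**Definition 3** (Private Revenue Ratio)**.** *Let*

$$\rho(J,\epsilon,\delta)=\inf_{n,\ \mathbf D}\ \sup_{\mathcal M}\ \frac{\mathrm{Rev}(\mathcal M;\mathbf D)}{\mathrm{OPT}(\mathbf D)},$$

*where $\mathrm{OPT}(\mathbf D)>0$ and $\mathcal M$ ranges over admissible $(\epsilon,\delta)$-jointly private mechanisms.*

For Bernoulli distributions with means $y$ and $z$, we write $\mathrm{kl}(y\|z)$ for the Kullback–Leibler divergence. The Rényi divergence of order $\alpha>1$ is

$$R_\alpha(y\|z)=\tfrac1{\alpha-1}\ln\big(y^\alpha z^{1-\alpha}+(1-y)^\alpha(1-z)^{1-\alpha}\big).$$

It satisfies the data processing inequality and decreases to $\mathrm{kl}(y\|z)$ as $\alpha\downarrow1$ [9]. It is nonincreasing in $y$ on $[0,z]$, because the argument of the logarithm is convex in $y$ and smallest at $y=z$. Throughout, $\theta_\epsilon=1-e^{-\epsilon}$, and $1/\ln(1/\delta)$ means $0$ when $\delta=0$.

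**Rationing Rules** The core of the problem appears already when each bidder either claims an item or does not.

**Definition 4** (Rationing Rule)**.** *A rationing rule maps each set $A\subseteq[n]$ of claimants to a random set $W(A)\subseteq A$ of size at most $J$. It is $(\epsilon,\delta)$-private if the distributions of $W(A)$ and $W(A\cup\{i\})\setminus\{i\}$ are $(\epsilon,\delta)$-close whenever $i\notin A$. For $1\le N\le n$, its service rate is $s_N=\mathbb E|W(A)|/N$, where $A$ is a uniformly random set of size $N$.*

A rule is *symmetric* if it is invariant under relabeling the bidders. In that case each of $N$ claimants is served with probability exactly $s_N$.

## 3 Jointly Private Auctions for Every Supply

In this section we give an auction (Algorithm 1) whose revenue guarantee is optimal up to a constant factor. Each bidder first plays Myerson's auction against simulated rivals, so her price reveals nothing about the real ones. Those who win their simulations become claimants. There are at most $J$ claimants in expectation, and a private rationing rule decides which of them are served.

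---
**Algorithm 1:** Jointly Private Auction

**Parameters:** prior $\mathbf D$, symmetric rationing rule $W$

1. For each bidder $i$, independently draw $\mathbf v^{(i)}\sim\mathbf D_{-i}$ and simulate $\mathcal M^*_{\mathbf D}(b_i,\mathbf v^{(i)})$.
2. Let $A$ be the set of bidders who win in their own simulation.
3. Give an item to each $i\in W(A)$ and charge her simulated payment. All others pay nothing.
---

The rationing rule starts from a *reference lottery*. Draw $\Theta$ from a distribution $\mu$ on $(0,1)$, and then draw independent Bernoulli$(\Theta)$ bits $X_1,X_2,\dots$, one per claimant. Serving the claimants whose bit is $1$ is perfectly private, but it may oversell. Define

$$Y_N=X_1+\dots+X_N,\qquad w(k,N)=\mathbb E[\Theta^k(1-\Theta)^{N-k}],\qquad \pi(k,N)=\frac{w(k+1,N+1)}{w(k,N)}.$$

Thus $\pi(k,N)=\mathrm P[X_{N+1}=1\mid Y_N=k]$. For a function $g(k,N)$, we denote its expected value after one more claimant by

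$$\bar g(k,N)=\pi(k,N)\,g(k+1,N+1)+(1-\pi(k,N))\,g(k,N+1).$$

Algorithm 2 reweights the reference lottery, discounting outcomes from which further claimants would be likely to cause an overflow.

---
**Algorithm 2:** Look-Ahead Rationing

**Parameters:** supply $J$, number of bidders $n$, privacy $\epsilon$, distribution $\mu$

1. Set $u(k,n)=\mathbf 1\{k\le J\}$.
2. For $N=n-1,\dots,0$ and $0\le k\le N$, set $u(k,N)=\min\{1,\ e^\epsilon\bar u(k,N)\}$.
3. Given $A$ with $|A|=N$, output each $U\subseteq A$ with probability $w(|U|,N)\,u(|U|,N)/Z_N$, where $Z_N=\mathbb E\,u(Y_N,N)$.
---

We will take $\mu$ to be a point mass or a Beta distribution. The rule can then be run with $O(nJ)$ arithmetic operations, by drawing the size of $U$ first and then a uniform subset of that size.

### 3.1 Privacy, Truthfulness, and Revenue Guarantees

We first show that the rationing rule is private (Theorem 5) and that the auction inherits its guarantees (Theorem 6). We then determine the order of the private revenue ratio (Theorem 7).

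**Theorem 5.** *For every $\mu$, Algorithm 2 is a symmetric $\epsilon$-private rationing rule.*

*Proof.* Backward induction gives $u(k,N)=0$ for $k>J$, so the rule never oversells. Since $0\le\bar u\le1$, we have $\bar u\le u\le e^\epsilon\bar u$. Taking expectations at $(Y_N,N)$ gives $Z_{N+1}\le Z_N\le e^\epsilon Z_{N+1}$. In particular $Z_N\ge Z_n>0$.

Let $|A|=N$ and $i\notin A$, and let $U\subseteq A$ have size $k$. Then

$$\mathrm P[W(A)=U]=\frac{w(k,N)\,u(k,N)}{Z_N},\qquad \mathrm P[W(A\cup\{i\})\setminus\{i\}=U]=\frac{w(k,N)\,\bar u(k,N)}{Z_{N+1}}.$$

These two probabilities vanish together. Otherwise their ratio is the product of $u/\bar u\in[1,e^\epsilon]$ and $Z_{N+1}/Z_N\in[e^{-\epsilon},1]$. $\square$

**Theorem 6.** *With a symmetric $(\epsilon,\delta)$-private rule, Algorithm 1 is $(\epsilon,\delta)$-jointly private, universally truthful and ex post individually rational. Its revenue is at least each of*

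$$\tfrac12\min_{N\le2J}s_N\cdot\mathrm{OPT}(\mathbf D)\qquad\text{and}\qquad(1-J^{-1/3})\min_{N\le J+J^{2/3}+1}s_N\cdot\mathrm{OPT}(\mathbf D).$$

*Proof.* Fix the simulated values. The bid $b_i$ affects the others only through whether $i\in A$, and their outcomes are then a fixed function of $W(A)\setminus\{i\}$. This proves joint privacy.

Now also fix the coins of the rule and the other bids. Either bidder $i$ is not served whatever she bids, or she receives exactly her outcome in $\mathcal M^*_{\mathbf D}(b_i,\mathbf v^{(i)})$. In both cases truthful bidding is optimal and gives nonnegative utility.

Let $P_i\ge0$ be the expected simulated payment of $i$, so that $\sum_iP_i=\mathrm{OPT}(\mathbf D)$. The number $N_{-i}$ of other claimants is independent of her simulation. The revenue is therefore $\sum_iP_i\,\mathbb E[s_{1+N_{-i}}]$. Finally, $N_{-i}$ is a sum of independent bits with total mean at most $J$. Markov's and Chebyshev's inequalities give $\mathrm P[N_{-i}\ge2J]\le\frac12$ and $\mathrm P[N_{-i}\ge J+J^{2/3}]\le J^{-1/3}$. $\square$

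The main result of this section combines Theorem 6 with bounds on service rates that are proved in Appendix A.

**Theorem 7.** *Let $J\ge1$, $0<\epsilon\le1$ and $0\le\delta\le\epsilon^2/4$, and put $M=\min\{J,1/\epsilon\}$. With absolute implied constants,*

$$\rho(J,\epsilon,\delta)=\Theta\left(\min\left\{1,\ \epsilon\ln^2(eM)+\frac{\epsilon J}{\ln(1/\delta)}\right\}\right).$$

*Proof.* For the lower bound, apply Theorem 6 to the better of the rules in Lemmas 12 and 13.

For the upper bound, take $n=\lceil J/\theta_\epsilon\rceil\ge J/\epsilon$ bidders, each with value $1$ with probability $J/n$ and value $0$ otherwise. The number $N$ of bidders with value $1$ has mean $J$ and variance at most $J$. Posting the price $1$ shows that

$$\mathrm{OPT}(\mathbf D)\ge\mathbb E\min\{N,J\}=J-\tfrac12\mathbb E|N-J|\ge J-\tfrac12\sqrt J.\tag{1}$$

A jointly private mechanism $\mathcal M$ defines a private rationing rule: let $W(A)$ be the set of winners within $A$ when the bidders in $A$ bid $1$ and the rest bid $0$. If $\mathcal M$ is admissible, its expected revenue is at most its expected welfare, so

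$$\mathrm{Rev}(\mathcal M;\mathbf D)\le\mathbb E[Ns_N],\tag{2}$$

where $N=0$ contributes zero.

Write $\ln_+x=\max\{0,\ln x\}$. Lemma 16 gives $s_N=O(\epsilon+\epsilon\lambda_N^2+\epsilon J/\ln(1/\delta))$, where

$$\lambda_N=\ln_+\frac{J}{\max\{1,\epsilon N\}}\le\ln M+\ln_+\frac JN.$$

Since $N\ln_+^2(J/N)\le J$, we get $\mathbb E[N\lambda_N^2]\le2J\ln^2M+2J$. Dividing (2) by (1), and recalling that $\rho\le1$, completes the proof. $\square$

**Remark.** The exponential mechanism cannot achieve any guarantee independent of $n$. Consider the instance above with $n$ arbitrarily large. If the whole allocation vector is $\epsilon$-differentially private, then $\mathrm P[x_i=1\mid v_i=1]\le e^\epsilon\mathrm P[x_i=1]$. The revenue is then at most $e^\epsilon J^2/n$.

## 4 The Exact Price of Privacy with a Large Supply

We now fix $\epsilon>0$, set $\delta=0$, and let $J$ grow. In this limit Algorithm 2 is optimal, including the constant.

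The following intuition explains the answer but is not used in the proofs. Suppose a rule serves a fraction $z$ of its claimants. Privacy lets it serve additional claimants at a lower rate $y$ only if $\mathrm{kl}(y\|z)\le\epsilon$. For $\epsilon\ll z\ll1$, this means $y\ge z-\sqrt{2\epsilon z}$ approximately. Each doubling of the crowd can therefore lower $\sqrt z$ only by about $\sqrt\epsilon$, and sales cannot stop until $z\le\theta_\epsilon$. The stock must last through roughly $\sqrt{z/\epsilon}$ doublings, however unlikely those larger crowds are. This is the source of the squared logarithm.

### 4.1 The supply needed per claimant

For $z,\theta\in(0,1)$, define

$$\varphi_\epsilon(z)=\min\{y\in[0,z]:\mathrm{kl}(y\|z)\le\epsilon\},\qquad S_\epsilon(\theta)=\theta_\epsilon\exp\left(\int_{\theta_\epsilon}^{\theta}\frac{dz}{z-\varphi_\epsilon(z)}\right).$$

The function $\varphi_\epsilon$ vanishes on $(0,\theta_\epsilon]$. On $(\theta_\epsilon,1)$ it is the unique root $y\in(0,z)$ of $\mathrm{kl}(y\|z)=\epsilon$, and it is smooth and increasing there. It is jointly continuous in $(\epsilon,z)$.

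It follows that $S_\epsilon(\theta)$ is continuous in both arguments and strictly increasing in $\theta$. The ratio $S_\epsilon(\theta)/\theta$ equals $1$ for $\theta\le\theta_\epsilon$ and strictly increases afterwards. Hence there is a unique number

$$\rho_\epsilon\in(\theta_\epsilon,1)\quad\text{with}\quad S_\epsilon(\rho_\epsilon)=1.$$

### 4.2 Service and Revenue Guarantees

The next theorem says that serving a fraction $\theta$ of the claimants takes exactly $S_\epsilon(\theta)$ items per claimant. Its proof is in Appendix B.

**Theorem 8.** *Fix $\epsilon>0$, $\theta\in(0,1)$ and $\sigma>0$. The following hold for all sufficiently large $J$.*

*(a) If $\sigma>S_\epsilon(\theta)$, then for every $n$ some symmetric $\epsilon$-private rule has $s_N\ge\theta$ for all $N\le J/\sigma$.*

*(b) If $\sigma<S_\epsilon(\theta)$, then for every $n\ge J/\theta_\epsilon$, every $\epsilon$-private rule has $s_N\le\theta$ for all $N\ge J/\sigma$.*

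The hardest auction instances have about one item per claimant, which gives the main result of this section.

**Theorem 9.** *For every $\epsilon>0$,*

$$\lim_{J\to\infty}\rho(J,\epsilon,0)=\rho_\epsilon<1.$$

*As $\epsilon\to0$, we have $\rho_\epsilon=(\frac12+o(1))\,\epsilon\ln^2(1/\epsilon)$.*

*Proof.* Let $0<\theta<\rho_\epsilon$ and choose $\sigma\in(S_\epsilon(\theta),1)$. For large $J$ we have $J/\sigma\ge J+J^{2/3}+1$. Theorems 6 and 8(a) then give $\rho(J,\epsilon,0)\ge(1-J^{-1/3})\theta$.

Now let $\rho_\epsilon<\theta<1$ and choose $\sigma\in(1,S_\epsilon(\theta))$. Use the instance from the proof of Theorem 7, for which (1) and (2) hold for every $\epsilon>0$. By Theorem 8(b) and Chebyshev's inequality,

$$\mathbb E[Ns_N]\le\theta J+J\,\mathrm P[N<J/\sigma]=(\theta+o(1))J.$$

Hence $\limsup_J\rho(J,\epsilon,0)\le\theta$, which proves the limit.

Finally, fix $c>0$ and put $\theta=c\,\epsilon\ln^2(1/\epsilon)$. Lemma 17 gives

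$$\ln S_\epsilon(\theta)=(\sqrt{2c}-1)\ln(1/\epsilon)+O(\ln\ln(1/\epsilon)).$$

For small $\epsilon$, this is negative if $c<\frac12$ and positive if $c>\frac12$. $\square$

**Remark.** Theorems 7 and 9 also hold for expected welfare. Algorithm 1 can simulate the Vickrey auction in place of Myerson's, and (2) is already a bound on welfare. Our positive results use the prior, and we do not determine whether a prior-free auction can match them.

## References

[1] J. Abernethy, R. Cummings, B. Kumar, J. Morgenstern, and S. Taggart. Learning auctions with robust incentive guarantees. *NeurIPS*, 2019.

[2] S. Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM J. Comput.*, 2014.

[3] S. Angel, S. Kannan, and Z. Ratliff. Private resource allocators and their applications. *IEEE Symposium on Security and Privacy*, 2020.

[4] S. Chawla, J. Hartline, D. Malec, and B. Sivan. Multi-parameter mechanism design and sequential posted pricing. *STOC*, 2010.

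[5] C. Chekuri, J. Vondrák, and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM J. Comput.*, 2014.

[6] J. Q. Chen, T. Wang, Z. Zhang, Y. Zhang, S. Jha, and Z. Li. Differentially private resource allocation. *ACSAC*, 2023.

[7] M. Dinitz, G. Z. Li, Q. C. Liu, and F. Zhou. Edge-private matching kernels through local decoding. arXiv:2501.00926.

[8] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[9] T. van Erven and P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inf. Theory*, 2014.

[10] J. Hartline. *Mechanism Design and Approximation*. Book manuscript.

[11] J. Hsu, Z. Huang, A. Roth, T. Roughgarden, and Z. S. Wu. Private matchings and allocations. *STOC*, 2014. arXiv:1311.2828.

[12] Z. Huang and X. Zhu. Near optimal jointly private packing algorithms via dual multiplicative weight update. *SODA*, 2018. arXiv:1905.00812.

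[13] M. Kearns, M. Pai, A. Roth, and J. Ullman. Mechanism design in large games: Incentives and privacy. *ITCS*, 2014.

[14] J. Liu, Z. Huang, and X. Wang. Learning optimal reserve price against non-myopic bidders. *NeurIPS*, 2018.

[15] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[16] A. Muñoz Medina, U. Syed, S. Vassilvitskii, and E. Vitercik. Private optimization without constraint violations. arXiv:2007.01181.

[17] R. Myerson. Optimal auction design. *Math. Oper. Res.*, 1981.

[18] Q. Yan. Mechanism design via correlation gap. *SODA*, 2011.

[19] J. Yang, X. Zhou, M. Mushsharat, and S. Ren. Online allocation with differential privacy. arXiv:2611.17554.

# A Omitted Proofs and Subroutines for Section 3

## A.1 Service Rates of Look-Ahead Rationing

By exchangeability and $Z_N\le1$, the service rate of Algorithm 2 satisfies

$$s_N=\frac{\mathbb E[(Y_N/N)\,u(Y_N,N)]}{Z_N}\ge\mathbb E[X_1\,u(Y_N,N)].\tag{3}$$

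So it suffices to bound $u$ from below.

**Lemma 10.** *Suppose that $0\le g\le1$, that $g(k,N)=0$ for $k>J$, and that $g\le e^\epsilon\bar g$. Then $g\le u$.*

*Proof.* The claim holds at $N=n$. If it holds at $N+1$, then at $N$ we have $g\le\min\{1,e^\epsilon\bar g\}\le\min\{1,e^\epsilon\bar u\}=u$. $\square$

The next lemma builds such a function from any barrier $\beta_N$ on the service rate that falls slowly enough.

**Lemma 11.** *Let $\mu=\mathrm{Beta}(a,t_0-a)$ with $0<a<t_0$. Let $\alpha>1$ and $q=\alpha/(\alpha-1)$. Given $\beta_0,\beta_1,\ldots\in(0,1)$, put $B_N=(t_0+N)\beta_N$ and $\psi_N=B_{N+1}-B_N$. Suppose that for all $N$,*

$$B_N\le J,\qquad0\le\psi_N\le\beta_N,\qquad R_\alpha(\psi_N\|\beta_N)\le\epsilon.$$

*Then $u(k,N)\ge\big(1-\pi(k,N)/\beta_N\big)_+^q$.*

*Proof.* For this $\mu$ we have $\pi(k,N)=(a+k)/(t_0+N)$. Put $f(k,N)=(1-(a+k)/B_N)_+$. We apply Lemma 10 to $g=f^q$, which lies in $[0,1]$ and vanishes for $k>J$.

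It remains to check $g\le e^\epsilon\bar g$ at points where $\lambda:=(a+k)/B_N<1$. There $\pi(k,N)=\lambda\beta_N$. Let $X\sim\mathrm{Bernoulli}(\lambda\beta_N)$ and $X'\sim\mathrm{Bernoulli}(\lambda\psi_N)$. Then

$$\mathbb Ef(k+X',N+1)\ge1-\frac{\lambda B_N+\lambda\psi_N}{B_{N+1}}=1-\lambda=f(k,N).$$

Changing measure from $X'$ to $X$ and applying Hölder's inequality gives

$$\big(\mathbb Ef(k+X',N+1)\big)^q\le e^{R_\alpha(\lambda\psi_N\|\lambda\beta_N)}\ \mathbb E\big[f(k+X,N+1)^q\big].$$

The last expectation is $\bar g(k,N)$. Data processing, for the channel that keeps a $1$ with probability $\lambda$, gives $R_\alpha(\lambda\psi_N\|\lambda\beta_N)\le R_\alpha(\psi_N\|\beta_N)\le\epsilon$. $\square$

**Lemma 12.** *Let $\epsilon\le1$ and $M=\min\{J,1/\epsilon\}$. For a suitable $\mu$, Algorithm 2 has $s_N=\Omega(\epsilon\ln^2(eM))$ for all $N\le2J$.*

*Proof.* If $M<25$, let $\mu$ be the point mass at $\epsilon/4$. Since $e^\epsilon(1-\epsilon/4)\ge1$, Lemma 10 applies to $g=\mathbf 1\{k\le J\}$. By (3) and Markov's inequality,

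$$s_N\ge\tfrac\epsilon4\,\mathrm P[\mathrm{Bin}(N-1,\epsilon/4)<J]\ge\epsilon/8.$$

Suppose now that $M\ge25$. Put $\beta=\epsilon\ln^2M/64$, which is below $1/100$ because $\epsilon\le1/M$. We use Lemma 11 with $a=1$, $t_0=4/\beta$ and $\alpha=q=2$. Set $\beta_N=\beta$ for $N\le2J$, so that $\psi_N=\beta_N$ for $N<2J$. For $N\ge2J$, write $t=t_0+N$ and set

$$\gamma_N=\min\Big\{1,\sqrt{\epsilon/(2\beta_N)}\Big\},\qquad\beta_{N+1}=\beta_N\Big(1-\frac{\gamma_N}{t+1}\Big).$$

Then $\psi_N=(1-\gamma_N)\beta_N$, and

$$R_2(\psi_N\|\beta_N)=\ln\Big(1+\frac{\gamma_N^2\beta_N}{1-\beta_N}\Big)\le2\gamma_N^2\beta_N\le\epsilon.$$

To bound $B_N$, we show that $\ln B_N+4\sqrt{\beta_N/\epsilon}$ is nonincreasing for $N\ge2J$. If $\gamma_N=1$, then $B_N$ stays constant and $\beta_N$ falls. If $\gamma_N<1$, the first term rises by at most $1/t$, while the second falls by at least

$$4\sqrt{\beta_N/\epsilon}\cdot\frac{\gamma_N}{2(t+1)}=\frac{\sqrt2}{t+1}\ge\frac1t.$$

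Since $B_N$ is nondecreasing, for every $N$ we obtain

$$B_N\le B_{2J}\,e^{4\sqrt{\beta/\epsilon}}=(4+2J\beta)\sqrt M\le4\sqrt J+\frac{J\ln^2M}{32\sqrt M}\le J.$$

The last step uses $J\ge25$ and $\ln^2M/\sqrt M\le16/e^2$. So Lemma 11 applies.

Finally, $\pi(Y_N,N)$ is the posterior mean of $\Theta$, so $\mathbb E[\pi(Y_N,N)\mid X_1=1]=2/(t_0+1)\le\beta/2$. For $N\le2J$, (3) and Jensen's inequality give

$$s_N\ge\frac1{t_0}\Big(1-\frac12\Big)^2=\frac{\epsilon\ln^2M}{1024}.\qquad\square$$

## A.2 A Rule for Approximate Privacy

The term involving $\delta$ comes from a standard billboard construction in the style of [11].

**Lemma 13.** *For $\epsilon\le1$ and $0<\delta\le1/4$, some symmetric $(\epsilon,\delta)$-private rule has $s_N=\Omega(\min\{1,\epsilon J/\ln(1/\delta)\})$ for all $N\le2J$.*

*Proof.* Put $L'=\ln(4/\delta)\le2\ln(1/\delta)$. If $J<L'$, the required rate is $O(\epsilon)$ and Lemma 12 suffices. Otherwise let $N^*=2J+L'/\epsilon$ and $\theta=J/(e^2N^*)$.

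With $N$ claimants, open the sale with probability $o_N=\frac12\min\{1,e^{-\epsilon(N-2J)}\}$. If it opens, select each claimant independently with probability $\theta$. Adding a claimant changes both $o_N$ and $1-o_N$ by factors in $[e^{-\epsilon},e^\epsilon]$. Given whether the sale opens, it has no effect on the selection of the others. So this selection is $\epsilon$-private.

Serve the selected set if it has at most $J$ members, and serve nobody otherwise. For $N\ge N^*$, the probability of an overflow is at most $o_N\le\delta/4$. For $N<N^*$, it is at most $(eN\theta/J)^J\le e^{-J}\le\delta/4$. The rule is therefore $(\epsilon,(1+e^\epsilon)\delta/4)$-private, and $1+e^\epsilon<4$.

For $N\le2J$, Markov's inequality gives $s_N\ge\frac\theta2(1-2\theta)\ge\theta/4$, which has the required order. $\square$

## A.3 Factorial Moments of Private Rules

We now turn to arbitrary rules, which need not be symmetric. Write $(x)_r=x(x-1)\cdots(x-r+1)$. The next lemma expresses that one extra claimant has little effect on the probability that $r$ given claimants are all served. When $\delta>0$, a small amount of probability must be discarded first.

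**Lemma 14.** *Fix an $(\epsilon,\delta)$-private rule and $N_0\le n$. There are random variables $K_N\in\{0,\dots,\min\{N,J\}\}$, for $1\le N\le N_0$, whose moments $m_r(N)=\mathbb E(K_N)_r/(N)_r$ satisfy*

$$m_r(N)\le e^\epsilon m_r(N+1)\qquad(1\le r\le N<N_0),\tag{4}$$

*and such that $Ns_N\le\mathbb EK_N+J\delta e^{\epsilon N_0}/\epsilon$.*

*Proof.* Let $P_N$ be the distribution of $|W(A)|$ for a uniformly random set $A$ of size $N$. For a measure $P$ on $\{0,\dots,N+1\}$, define a measure $\partial P$ on $\{0,\dots,N\}$ by

$$(\partial P)(k)=\Big(1-\frac k{N+1}\Big)P(k)+\frac{k+1}{N+1}P(k+1).$$

This describes the number of winners left after a uniformly random claimant is deleted. It preserves total mass. Any $r$ winners all survive the deletion with probability $1-r/(N+1)$, so

$$\sum_k(\partial P)(k)\frac{(k)_r}{(N)_r}=\sum_kP(k)\frac{(k)_r}{(N+1)_r}.\tag{5}$$

Averaging the privacy condition over uniformly random $A$ and $i\notin A$ gives $P_N(E)\le e^\epsilon(\partial P_{N+1})(E)+\delta$ for every event $E$. Equivalently,

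$$\sum_k\big(P_N(k)-e^\epsilon(\partial P_{N+1})(k)\big)_+\le\delta.\tag{6}$$

Define $\tilde P_{N_0}=P_{N_0}$ and, pointwise, $\tilde P_N=\min\{P_N,e^\epsilon\partial\tilde P_{N+1}\}$. Let $d_N$ be the total mass of $P_N-\tilde P_N$. By (6), $d_N\le\delta+e^\epsilon d_{N+1}$, and hence $d_N\le\delta e^{\epsilon N_0}/\epsilon$.

Let $K_N$ have distribution $\tilde P_N$, with the missing mass placed at $0$. Then (4) follows from $\tilde P_N\le e^\epsilon\partial\tilde P_{N+1}$ and (5). Moving mass $d_N$ to $0$ lowers the mean by at most $Jd_N$. $\square$

Inequality (4) compares crowds of different sizes at a fixed order $r$. We also need to compare different orders. For a random variable $K\in\{0,\dots,N\}$, let $\|K\|_r$ be the unique $x\ge r-1$ with $(x)_r=\mathbb E(K)_r$. The following is a factorial analogue of Lyapunov's moment inequality.

**Lemma 15.** *We have $\mathbb EK=\|K\|_1\le\|K\|_2\le\cdots$. Moreover, for $r\le N$,*

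$$\frac{\|K\|_r-(r-1)}N\le\left(\frac{\mathbb E(K)_r}{(N)_r}\right)^{1/r}\le\frac{\|K\|_r}N.\tag{7}$$

*Proof.* Let $x=\|K\|_r$. If $x\le r$, then $x\le\|K\|_{r+1}$ by definition. Otherwise $F_s:=\mathbb E(K)_s$ is positive for $0\le s\le r$. Let $\mathbb E_s$ denote expectation after reweighting by $(K)_s$, and put $k_s=\mathbb E_sK$. Then $F_{s+1}=(k_s-s)F_s$. For $s<r$,

$$k_{s+1}-s=\frac{\mathbb E_s[(K-s)^2]}{\mathbb E_s[K-s]}\ge k_s-s.$$

Hence $(x)_r=\prod_{s<r}(k_s-s)\le(k_r)_r$. Since $k_r\ge r$, this gives $k_r\ge x$. Therefore $F_{r+1}=(k_r-r)(x)_r\ge(x)_{r+1}$, and so $\|K\|_{r+1}\ge x$.

For (7), note that $r-1\le x\le N$. Each factor $(x-s)/(N-s)$ with $0\le s<r$ thus lies between $(x-r+1)/N$ and $x/N$. $\square$

**Lemma 16.** *Let $\epsilon\le1$, $\delta\le\epsilon^2/4$ and $n\ge J/\epsilon$. Put $L=\ln(1/\delta)$ and $\lambda_N=\ln_+(J/\max\{1,\epsilon N\})$. Every $(\epsilon,\delta)$-private rule satisfies*

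$$s_N=O\big(\epsilon+\epsilon\lambda_N^2+\epsilon J/L\big)\qquad(1\le N\le n).$$

*Proof.* Let $H=\min\{J,L/4\}$, so that $J/H\le1+4J/L$.

*Case 1: $N\ge1/\epsilon$.* If $N>H/(2\epsilon)$, then $s_N\le J/N\le2\epsilon J/H$ and we are done. Otherwise let $\ell=\lfloor\log_2(H/(\epsilon N))\rfloor$, so that $1\le\ell\le\lambda_N/\ln2$. We may assume $\epsilon\ell\le1$, since otherwise $s_N\le1\le\epsilon\ell^2$. Define

$$N_j=2^{\ell-j}N\quad(0\le j\le\ell),\qquad r_j=\lceil\epsilon\ell N_j\rceil\le N_j.$$

Then $H/(2\epsilon)<N_0\le H/\epsilon\le n$. Apply Lemma 14 with this $N_0$. Put $z_0=J/N_0$, and put $z_j=\|K_{N_j}\|_{r_j}/N_j$ for $j\ge1$.

We have $m_{r_j}(N_{j-1})^{1/r_j}\le z_{j-1}$. For $j=1$ this holds because $K_{N_0}\le J$. For $j\ge2$ it follows from Lemma 15 and $r_j\le r_{j-1}$. Now use (7), and then apply (4) a total of $N_{j-1}-N_j=N_j$ times:

$$z_j\le m_{r_j}(N_j)^{1/r_j}+\frac{r_j-1}{N_j}\le e^{\epsilon N_j/r_j}z_{j-1}+\epsilon\ell\le e^{1/\ell}z_{j-1}+\epsilon\ell.$$

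Iterating gives $\mathbb EK_N/N\le z_\ell\le e\,(2\epsilon J/H+\epsilon\ell^2)$.

Since $\epsilon N_0\le L/4$ and $\sqrt\delta\le\epsilon/2$, the discarded mass is at most $\delta e^{\epsilon N_0}/\epsilon\le\frac12e^{-L/4}\le1/L$. It therefore adds at most $J/(LN)\le\epsilon J/L$ to $s_N$.

*Case 2: $N<1/\epsilon$.* By (6) and (5) with $r=1$, we have $s_N\le e^\epsilon s_{N+1}+\delta$. Iterating up to $N'=\lceil1/\epsilon\rceil\le n$ takes at most $1/\epsilon$ steps and gives $s_N\le e\,(s_{N'}+\delta/\epsilon)$. Case 1 applies to $N'$, and we have $\lambda_{N'}\le\lambda_N$ and $\delta/\epsilon\le\epsilon$. $\square$

# B Omitted Proofs for Section 4

Both parts of Theorem 8 use the same family of curves, for a parameter $\epsilon'$ close to $\epsilon$. In B.1 and B.2 we write $S=S_{\epsilon'}$ and $\varphi=\varphi_{\epsilon'}$. For a constant $C>0$, let $\beta(t)=S^{-1}(C/t)$ and $B(t)=t\beta(t)$, wherever these are defined. Differentiating $\ln S(\beta(t))=\ln C-\ln t$ gives

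$$\beta'(t)=-\frac{\beta(t)-\varphi(\beta(t))}t,\qquad B'(t)=\varphi(\beta(t)).\tag{8}$$

Thus $\beta$ is decreasing, and $B$ is nondecreasing and concave. Also $B(t)\le tS(\beta(t))=C$.

## B.1 Attaining the Optimal Service Rate

*Proof of Theorem 8(a).* Choose $\theta<\theta_1<\theta_2<1$ and $0<\epsilon'<\epsilon$ such that $S(\theta_2)<\sigma$. Let $d=\lceil\sqrt J\rceil$. Add $d$ dummy bidders who always claim, run Algorithm 2 on all $n+d$ bidders, and leave the dummies' items unsold. By Theorem 5, this is a symmetric $\epsilon$-private rule for the real bidders.

We use Lemma 11 with $t_0=d$, $a=\theta_1d$, and

$$\beta_N=S^{-1}\Big(\min\Big\{S(\theta_2),\frac J{d+N}\Big\}\Big).$$

As a function of $t=d+N$, this barrier first equals $\theta_2$ and then follows (8) with $C=J$. Hence

$$B_N\le J,\qquad\varphi(\beta_{N+1})\le\psi_N\le\beta_N,\qquad0\le\beta_N-\beta_{N+1}\le1/d.$$

It remains to check the divergence condition. By Dini's theorem, we can fix $\alpha>1$, independent of $J$, such that $R_\alpha\le\mathrm{kl}+(\epsilon-\epsilon')/2$ on $[0,1]\times[\theta_{\epsilon'},\theta_2]$. If $\beta_N\le\theta_{\epsilon'}$, then

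$$R_\alpha(\psi_N\|\beta_N)\le R_\alpha(0\|\beta_N)=-\ln(1-\beta_N)\le\epsilon'.$$

Otherwise,

$$R_\alpha(\psi_N\|\beta_N)\le\mathrm{kl}\big(\varphi(\beta_{N+1})\,\|\,\beta_N\big)+(\epsilon-\epsilon')/2.$$

Here $\mathrm{kl}(\varphi(\beta_N)\|\beta_N)=\epsilon'$ and $|\beta_N-\beta_{N+1}|\le1/d$. By uniform continuity, the right side is at most $\epsilon$ for all such $N$ once $J$ is large. So Lemma 11 applies.

Suppose there are $N\le J/\sigma$ real claimants, and put $N'=N+d$. For large $J$ we have $d+N'\le J/S(\theta_2)$, so $\beta_{N'}=\theta_2$. Since $\mathbb E\pi(Y_{N'},N')=\theta_1$, Lemma 11 and Jensen's inequality give

$$Z_{N'}\ge c:=(1-\theta_1/\theta_2)^q>0.$$

The variable $Y_{N'}/N'$ has mean $\theta_1$ and variance at most $\mathrm{Var}\,\Theta+1/(4N')\le1/d$. By the equality in (3) and $0\le u\le1$, each claimant is served with probability at least

$$\theta_1-\frac{\mathbb E|Y_{N'}/N'-\theta_1|}{Z_{N'}}\ge\theta_1-\frac1{c\sqrt d}.$$

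This is at least $\theta$ for large $J$, uniformly in $n$ and $N$. $\square$

## B.2 Optimality Among All Rules

*Proof of Theorem 8(b).* If $\sigma\le\theta$, then $s_N\le J/N\le\theta$. So assume $\theta<\sigma<S_\epsilon(\theta)$, which forces $\theta>\theta_\epsilon$. Choose $\epsilon'>\epsilon$ such that $\theta>\theta_{\epsilon'}$ and $S(\theta)>\sigma$. Then choose $z\in(\theta_{\epsilon'},\theta)$ such that $\kappa:=S(z)/z\le S(\theta)/\sigma$. This is possible because $S(z)/z\to1$ as $z\downarrow\theta_{\epsilon'}$.

Use the curve (8) with $C=\kappa J$, for $t\ge J/\sigma$. It satisfies $\beta(t)\le\theta$ and $\beta(J/z)=z$. Put $N_0=\lceil J/z\rceil\le n$, so that $B(N_0)\ge J$. For $N\ge N_0$ we already have $s_N\le z<\theta$. For large $J$, the values of $\beta$ on $[J/\sigma,N_0]$ lie in a fixed compact subinterval of $(\theta_{\epsilon'},1)$.

*Choosing the order of the moment.* On this range, write $y=y(t)=B'(t)=\varphi(\beta(t))$ and define

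$$r(t)=\frac{B(t)-ty}{1-y}=t\,\frac{\beta(t)-y}{1-y}.$$

This is the point at which the tangent to $B$ at $t$ meets the diagonal. We have $0<r(t)<B(t)$, and $r(t)\ge1$ for large $J$. Also,

$$r'(t)=\frac{y'(t)\,(B(t)-t)}{(1-y)^2}\ge0.$$

Direct substitution gives $\frac t{t-r}=\frac{1-y}{1-\beta}$ and $\frac B{B-r}=\frac{\beta(1-y)}{y(1-\beta)}$. Therefore

$$\ln\frac t{t-r}-y\ln\frac B{B-r}=\mathrm{kl}(y\|\beta)=\epsilon'.\tag{9}$$

*The induction.* Let $r_N=\lfloor r(N)\rfloor$, and take $K_N$ from Lemma 14 with $\delta=0$. We show by backward induction that

$$\|K_N\|_{r_N}\le B(N)\qquad(J/\sigma\le N\le N_0).\tag{10}$$

This holds at $N_0$, because $K_{N_0}\le J\le B(N_0)$ and $r_{N_0}\le B(N_0)$.

Assume (10) at $N+1$. Since $r_N\le r_{N+1}$, Lemma 15 gives $\|K_{N+1}\|_{r_N}\le B(N+1)$. By (4),

$$m_{r_N}(N)\le e^\epsilon\,\frac{(B(N+1))_{r_N}}{(N+1)_{r_N}}.\tag{11}$$

In the next two displays, $B$, $y$ and $r$ are evaluated at $N$. Concavity gives $B(N+1)-B\le y$, so

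$$\ln\frac{(B(N+1))_{r_N}}{(B)_{r_N}}\le\sum_{s=0}^{r_N-1}\frac y{B-s}\le y\ln\frac B{B-r}.$$

Since $r_N>r-1$ and $N-r\ge N(1-\theta)$,

$$\ln\frac{(N+1)_{r_N}}{(N)_{r_N}}=\ln\frac{N+1}{N+1-r_N}\ge\ln\frac N{N-r}-\frac2{N(1-\theta)}.$$

Substituting these two bounds and (9) into (11) gives

$$m_{r_N}(N)\le\exp\Big(\epsilon-\epsilon'+\frac2{N(1-\theta)}\Big)\frac{(B(N))_{r_N}}{(N)_{r_N}}.$$

For large $J$, the exponent is negative for every $N\ge J/\sigma$. This proves (10).

Finally, Lemmas 14 and 15 give $s_N\le\mathbb EK_N/N\le B(N)/N\le\theta$. $\square$

## B.3 Asymptotics of the Supply Function

**Lemma 17.** *For $0<\epsilon\le1$ and $\theta_\epsilon\le\theta<1$,*

$$\ln\frac{S_\epsilon(\theta)}{\theta_\epsilon}=\sqrt{\frac2\epsilon}\,\arcsin\sqrt\theta+O\Big(1+\ln\frac{\theta}{\theta_\epsilon(1-\theta)}\Big).$$

*In particular, $\ln S_\epsilon(1/2)=\pi/\sqrt{8\epsilon}+O(\ln(1/\epsilon))$ as $\epsilon\to0$.*

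*Proof.* Fix $z\in(\theta_\epsilon,1)$, and put $y=\varphi_\epsilon(z)$, $\Delta=z-y$ and $V=z(1-z)$. Then

$$\epsilon=\mathrm{kl}(y\|z)=\int_y^z\frac{x-y}{x(1-x)}\,dx=\frac{\Delta^2}{2\xi(1-\xi)}$$

for some $\xi\in(y,z)$, by the mean value theorem for integrals. Since $|\xi(1-\xi)-V|\le\Delta$, we get $|\Delta^2-2\epsilon V|\le2\epsilon\Delta$. Hence

$$\left|\frac1\Delta-\frac1{\sqrt{2\epsilon V}}\right|=\frac{|\Delta^2-2\epsilon V|}{\Delta\sqrt{2\epsilon V}\,(\Delta+\sqrt{2\epsilon V})}\le\frac1V.$$

Now integrate over $z\in[\theta_\epsilon,\theta]$. The integral of $1/\Delta$ is $\ln(S_\epsilon(\theta)/\theta_\epsilon)$. The integral of $1/\sqrt{2\epsilon V}$ is $\sqrt{2/\epsilon}\,(\arcsin\sqrt\theta-\arcsin\sqrt{\theta_\epsilon})$, and its second term is $O(1)$ because $\theta_\epsilon\le\epsilon$. The integral of $1/V$ is at most $\ln\frac\theta{\theta_\epsilon(1-\theta)}$. $\square$
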